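# Rotated marginal principal components for function-valued stochastic processes, with relative error bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** Marginal functional principal component analysis represents a function-valued process through $P$ functions of one argument, the $j$th of which is paired with $K_j$ functions of the other. Its loss is known to exceed the smallest loss $Q^*$ of such a representation by at most a certain fraction of the total variance. This fraction can be close to 1 when $Q^*$ is close to 0. We propose a randomized polynomial time method that uses the same numbers of terms and is never worse. Up to an arbitrarily small tolerance, its excess loss is $O\{(\lambda_1/\lambda_D)\log(2P)\}Q^*$, where $D$ is the total number of terms and $\lambda_1\ge\dots\ge\lambda_D>0$ are Karhunen–Loève eigenvalues. If an optimal representation has uncorrelated score processes, the excess is $O\{\log(2P)\}Q^*$ for any spectrum. No eigengaps are required. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time method can lower the power of $\lambda_1/\lambda_D$. The main step is an algorithm that solves the least squares joint diagonalization problem for arbitrary symmetric $P\times P$ matrices to within a factor $O\{\log(2P)\}$.

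*Keywords*: Common principal components; Functional data analysis; Joint diagonalization; Marginal kernel; Relative error; Tensor product representation

## 1. Introduction

Many studies record a whole curve at each of a series of times. The data are then realizations of a process $X(s,t)$, $s\in\mathcal S$, $t\in\mathcal T$. We write $X^{\mathrm c}$ for the centred process and assume that the total variance $V=E\|X^{\mathrm c}\|^2$ is finite. To separate the roles of the two arguments, Chen *et al.* (2017) studied approximations

$$X^{\mathrm c}(s,t)\approx\sum_{j=1}^P\sum_{k=1}^{K_j}\chi_{jk}\,f_{jk}(t)\,g_j(s),\tag{1}$$

where the $g_j$ are orthonormal and, for each $j$, so are the $f_{jk}$; see also Park and Staicu (2015). Their *marginal functional principal component analysis* (FPCA) takes for $g_j$ the eigenfunctions $\psi_j$ of the marginal kernel $G_{\mathcal S}(s,u)=\int\operatorname{cov}\{X(s,t),X(u,t)\}\,\mathrm dt$. The $f_{jk}$ then come from an FPCA of each score function $\xi_j(t)=\langle X^{\mathrm c}(\cdot,t),\psi_j\rangle$.

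Let $Q^*$ be the infimum of the mean-squared error over all representations (1). Theorem 2 of Chen *et al.* (2017) bounds the loss of marginal FPCA by

$$Q^*+aV,\qquad a=\max_{j\le P}a_j,\tag{2}$$

where $a_j$ is the fraction of the variance of $\xi_j$ that $K_j$ terms leave unexplained. The number $a$ describes the output of the method and is not controlled by $Q^*$. In Section 5 we give processes with distinct leading marginal eigenvalues for which $Q^*/V$ is arbitrarily small, although marginal FPCA explains less than $1/P$ of the variance.

We seek a bound relative to $Q^*$, at the same $P$ and $K_j$. When the $f_{jk}$ do not depend on $j$, such a bound is classical. The method is then a higher order singular value decomposition in two modes, with loss at most twice the optimum (De Lathauwer *et al.*, 2000; see Fahrbach and Ghadiri (2025) for sharpness). In that case only the span of the $g_j$ matters. In representation (1) the basis within the span matters as well, and for $K_j=1$ we face a canonical tensor decomposition with one orthonormal factor. The relative error algorithms of Song *et al.* (2019) for canonical decompositions either enlarge the rank or take time exponential in it.

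We reduce the choice of basis to a least squares version of the common principal component problem (Flury, 1984), which is also known as orthogonal joint diagonalization. The usual Jacobi iterations (Cardoso and Souloumiac, 1996) come without a global approximation guarantee. Kuleshov *et al.* (2015) combined them with random projections and gave a small noise analysis. The closest result known to us is that of He and Kressner (2024), who diagonalized one random linear combination of the matrices and obtained an approximation factor that is polynomial in $P$. We reduce this factor to $O\{\log(2P)\}$, with no assumption on the matrices. As a consequence, the term $aV$ in bound (2) can be replaced by its minimum with a multiple of $Q^*$, up to a tolerance and under either of two conditions on the covariance.

Sections 2 and 3 describe the method, and Section 4 states its properties. Section 5 contains the example and Section 6 a discussion. Proofs are in Appendix A.

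## 2. Rotated marginal functional principal component analysis

### 2.1. Modelling

Let $H_{\mathcal S}=L^2(\mathcal S)$ and $H_{\mathcal T}=L^2(\mathcal T)$. For data on a grid these are Euclidean spaces, of dimensions at least $P$ and $\max_jK_j$. The norm of an operator is always the Hilbert–Schmidt norm, and $uv^{\mathrm T}$ denotes the operator $x\mapsto\langle v,x\rangle u$.

Let $C$ be the covariance operator of $X$ on $H_{\mathcal S}\otimes H_{\mathcal T}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenfunctions $\gamma_r$. Put

$$D=\sum_{j=1}^PK_j,\qquad \Pi_{\mathrm{KL}}=\sum_{r\le D}\gamma_r\gamma_r^{\mathrm T},\qquad T_D=\sum_{r>D}\lambda_r .$$

A *block operator* is an operator

$$B=\sum_{j=1}^Pg_jg_j^{\mathrm T}\otimes B_j,\tag{3}$$

where the $g_j$ are orthonormal and $B_j$ is self-adjoint of rank at most $K_j$. If each $B_j$ is an orthogonal projection of rank $K_j$, we speak of a *marginal projection*. Representations (1) with least squares scores correspond to marginal projections $\Pi$. Their loss is

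$$L(\Pi)=E\|X^{\mathrm c}-\Pi X^{\mathrm c}\|^2=\|(I-\Pi)C^{1/2}\|^2 .$$

Thus $Q^*=\inf_\Pi L(\Pi)$, and $Q^*\ge T_D$ because $\Pi$ has rank $D$. We shall also use

$$Q^\circ=\inf_B\|C^{1/2}-B\|^2,$$

where the infimum is over block operators. The following lemma explains its meaning.

*Lemma 1.* Let $Y$ be any centred square integrable process with the form of the right-hand side of expression (1), such that $\operatorname{cov}(\chi_{jk},\chi_{lh})=0$ whenever $j\ne l$. Then
$$Q^*\le Q^\circ\le2E\|X^{\mathrm c}-Y\|^2 .$$

We say that such a $Y$ has *uncorrelated score processes*. This is the partial separability of Zapata *et al.* (2022). Nothing is assumed about the remainder $X^{\mathrm c}-Y$, which may depend on $Y$. In particular, $Q^\circ\le2Q^*$ if some optimal representation has uncorrelated score processes.

### 2.2. Fitting procedure

Fix a tolerance $\varepsilon$ and a failure probability $\delta$ in $(0,1)$. Steps 1 and 2 are carried out for each of the two *targets* $R=C^{1/2}$ and $R=\Pi_{\mathrm{KL}}$.

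*Step 1*: compute the leading eigenfunctions $\zeta_1,\dots,\zeta_P$ of the partial trace $G_R$ of $R^2$ over $H_{\mathcal T}$. This operator satisfies $\langle G_Ru,u\rangle=\|(uu^{\mathrm T}\otimes I)R\|^2$ for unit vectors $u$. For $R=C^{1/2}$ it has kernel $G_{\mathcal S}$.

*Step 2*: let $R_{jl}$ be the operator on $H_{\mathcal T}$ with $\langle R_{jl}f,f'\rangle=\langle R(\zeta_j\otimes f),\zeta_l\otimes f'\rangle$. Choose an orthonormal basis $S_1,\dots,S_m$, $m\le P^2$, of the span of the self-adjoint operators $R_{jl}+R_{lj}$. Define symmetric $P\times P$ matrices $A_i$ by
$$(R_{jl}+R_{lj})/2=\sum_{i=1}^m(A_i)_{jl}S_i .$$
Diagonalize these jointly by the method of Section 3, with tolerance $\varepsilon/(8D)$ and failure probability $\delta/2$. The result is a rotated orthonormal basis of the span of the $\zeta_j$.

*Step 3*: consider the two rotated bases and the unrotated basis $\psi_1,\dots,\psi_P$. For each basis, perform an FPCA of its $P$ score functions. Assign the numbers $K_1,\dots,K_P$ to the basis functions so that the explained variance is largest, which is a linear assignment problem. Of the three marginal projections obtained, let $\Pi_{\mathrm{rot}}$ be the one with the smallest loss.

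For a sample of curves, $C$ is replaced throughout by the sample covariance operator.

## 3. Common principal components by least squares

Let $A=(A_1,\dots,A_m)$ be symmetric $P\times P$ matrices and $\|A\|^2=\sum_i\|A_i\|^2$. For $y\in\mathbb R^m$ and $v\in\mathbb R^P$, write $(A-y)v$ for the tuple $(A_iv-y_iv)_{i\le m}$. A *frame* is a finite family $\mathbf v=(v_a)$ with $\sum_av_av_a^{\mathrm T}=I$; zero vectors are discarded. Its cost is

$$J_A(\mathbf v)=\sum_a\min_y\|(A-y)v_a\|^2 .\tag{4}$$

For an orthonormal basis $\mathbf g$ this is the off-diagonal sum of squares $\sum_i\sum_{j\ne l}(g_j^{\mathrm T}A_ig_l)^2$. Let $J_A^*$ be the minimum over orthonormal bases.

Once a finite set of centres $y$ is fixed, finding the best frame is a convex problem. We therefore find a small set of centres, then a frame, and finally a basis. Given $\varepsilon,\delta\in(0,1)$, put
$$c_0=2^{14},\qquad \eta=\varepsilon/\{c_0\log(2P)\},\qquad k=\lceil\log(2P)\rceil .$$

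(a) *Projection*: draw a $k\times m$ matrix $W$ with independent $N(0,1/k)$ entries and set $\tilde A_h=\sum_iW_{hi}A_i$. For $y\in\mathbb R^k$ let
$$H_y=\sum_{h=1}^k(\tilde A_h-y_hI)^2,\qquad d(y)=\lambda_{\min}(H_y)^{1/2}.$$

(b) *Centres*: start from the cube $[-\|\tilde A\|,\|\tilde A\|]^k$. Split a cube with centre $z$ and half-diagonal $r$ into $2^k$ equal cubes whenever $d(z)\le2r$ and $r^2>\eta\|\tilde A\|^2/P$. Let $\mathcal Y$ be the set of centres of the cubes that remain unsplit.

(c) *Frame*: find a feasible point, within $\eta\|\tilde A\|^2$ of the optimal value, of the semidefinite programme
$$\min\sum_{y\in\mathcal Y}\operatorname{tr}(H_yM_y)\quad\text{subject to }M_y\succeq0,\ \ \sum_yM_y=I .\tag{5}$$
Write each $M_y$ as a sum of at most $P$ matrices $vv^{\mathrm T}$. Together these vectors form a frame.

(d) *Basis*: convert the frame into an orthonormal basis by the successive projections of lemma 2 in Appendix A, using the original matrices $A$.

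Repeat (a)–(d) independently $\lceil\log_2(1/\delta)\rceil$ times and keep the basis of smallest cost.

Several ingredients are borrowed. Step (a) is a projection in the manner of Johnson and Lindenstrauss (1984). The function $d$ defines the quadratic pseudospectrum of Cerjan *et al.* (2023). Programmes of type (5) arise in quantum decision theory (Yuen *et al.*, 1975). Step (d) derandomizes the sampler for determinantal processes of Hough *et al.* (2006). The analysis rests on two facts proved below: step (b) produces only polynomially many centres, and step (d) loses at most a factor $2\log P$.

## 4. Theoretical properties

Throughout, $c$ denotes a universal constant whose value may change. Operation counts refer to real arithmetic, with a symmetric eigendecomposition or a Gaussian draw counted as one operation. We interpret $\lambda_1Q^*/\lambda_D$ as $\infty$ if $\lambda_D=0$. The first theorem strengthens bound (2).

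*Theorem 1.* Let $X$ be any process with $V<\infty$, and let $P,K_1,\dots,K_P\ge1$. With probability at least $1-\delta$ over the randomization,

$$L(\Pi_{\mathrm{rot}})\le Q^*+\min\Big\{aV,\ \ c\log(2P)\min\Big(\frac{\lambda_1}{\lambda_D}Q^*,\,Q^\circ\Big)+\varepsilon V\Big\}.\tag{6}$$

If some optimal representation has uncorrelated score processes, then $Q^\circ\le 2Q^*$. If $\lambda_D>\lambda_{D+1}$, the bound also holds with $Q^*/\lambda_D$ replaced by $(Q^*-T_D)/(\lambda_D-\lambda_{D+1})$. On a grid, the number of operations is polynomial in the grid size, $\log(1/\varepsilon)$ and $\log(1/\delta)$.

Inequality (6) does not involve the grid size or any eigengap. It does not require $Q^*$ to be small, and the spaces spanned by the $f_{jk}$ for different $j$ may overlap or be arbitrarily close. It is derived from the following result.

*Theorem 2.* For any symmetric $P\times P$ matrices $A_1,\dots,A_m$, the method of Section 3 returns an orthonormal basis $\mathbf g$ such that, with probability at least $1-\delta$,
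$$J_A(\mathbf g)\le c_0\log(2P)\,J_A^*+\varepsilon\|A\|^2 .$$
The number of operations is polynomial in $P$, $m$, $\log(1/\varepsilon)$ and $\log(1/\delta)$.

The relative bounds persist when $C$ is estimated. Since we estimate a representation with small loss, and not individual eigenfunctions, the eigengap condition in theorem 3 of Chen *et al.* (2017) is not needed.

*Theorem 3.* Let $X_1,\dots,X_n$ be fully observed independent copies of $X$, with $E\|X\|^4<\infty$, and fix $P$ and the $K_j$. Let $\hat\Pi_{\mathrm{rot}}$ be computed from the sample covariance operator with $\varepsilon=\delta=1/n$. Then
$$L(\hat\Pi_{\mathrm{rot}})\le Q^*+c\log(2P)\min\Big(\frac{\lambda_1}{\lambda_D}Q^*,\,Q^\circ\Big)+O_p(n^{-1/2}).$$

Without a condition on the scores, the first power of $\lambda_1/\lambda_D$ in inequality (6) cannot be lowered. The next result is in the usual bit model of computation. Its hypothesis says that NP-complete problems have no randomized polynomial time algorithms.

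*Theorem 4.* Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\alpha\in(0,1)$ and a positive polynomial $p$. Consider inputs consisting of a rational positive definite covariance matrix on a grid of $N$ points, integers $P,K_1,\dots,K_P$ and a rational $\varepsilon>0$. No randomized algorithm whose running time is polynomial in the bit length of the input finds, for every input and with probability at least $2/3$, a marginal projection with
$$L(\Pi)\le Q^*+p(N)(\lambda_1/\lambda_D)^{1-\alpha}Q^*+\varepsilon V .$$

## 5. An example

Rotation is necessary even in the most favourable case of theorem 1. Let $P\ge2$ be a power of 2 and let $K_j=K$. Take orthonormal functions $g_1,\dots,g_P$. A Hadamard matrix gives a second orthonormal basis $\psi_1,\dots,\psi_P$ of their span with $\langle\psi_j,g_l\rangle^2=1/P$ for all $j$ and $l$. Let $f_0$ and all the $f_{jk}$ be mutually orthonormal. Choose $\omega_1>\dots>\omega_P>0$ with sum $\omega<1/P$, and set

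$$X(s,t)=\sum_{j=1}^P\sum_{k=1}^KZ_{jk}\,f_{jk}(t)\,g_j(s)+\sum_{j=1}^P\omega_j^{1/2}Z_j\,f_0(t)\,\psi_j(s),$$

with independent standard normal coefficients.

The covariance has eigenvalue 1 with multiplicity $D=PK$, and its other non-zero eigenvalues are the $\omega_j$. The projection $\Pi_{\mathrm{KL}}$ is a marginal projection. Hence
$$\lambda_1/\lambda_D=1,\qquad Q^*=Q^\circ=T_D=\omega,\qquad V=PK+\omega .$$

The marginal kernel has the distinct eigenvalues $K+\omega_j$, with eigenfunctions $\psi_j$. The largest eigenvalue of the covariance of $\xi_j$ is $1/P$, with multiplicity $PK$. Marginal FPCA therefore explains variance $K/P$ for each $j$, and its loss is $(P-1)K+\omega$. The ratio of this loss to $Q^*$ is unbounded as $\omega\to0$, already for $P=2$ and $K=1$. By contrast, the version of theorem 1 with $Q^*-T_D=0$ gives $L(\Pi_{\mathrm{rot}})\le\omega+\varepsilon V$.

## 6. Discussion

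The marginal kernel identifies a good span for the functions $g_j$. Integrating over $t$, however, can discard the information that identifies a good basis of that span. Joint diagonalization recovers this information and leaves the form and size of the representation unchanged.

Our results concern what can be guaranteed in polynomial time. The constants are large, programme (5) can be sizeable, and we have studied neither rounding errors nor numerical performance. Any further basis, for example one found by Jacobi iterations, can be added to the comparison in step 3 without affecting the guarantees.

We do not know whether the factor $\log(2P)$ can be removed. It is also open whether $\lambda_1/\lambda_D$ can be replaced by the condition number of the correlation matrix of the optimal scores, which would unify the two relative bounds. Sparse designs are not covered.

## Appendix A: Proofs

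### A.1. Proof of lemma 1

For a block operator $B$ there is a marginal projection $\Pi$, with the same $g_j$, such that $\Pi B=B$. For any $R$ we then have

$$\|(I-\Pi)R\|=\|(I-\Pi)(R-B)\|\le\|R-B\| .\tag{7}$$

Taking $R=C^{1/2}$ gives $Q^*\le Q^\circ$.

The inequality of Araki and Yamagami (1981) states that Hilbert–Schmidt operators satisfy

$$\|(F^*F)^{1/2}-(G^*G)^{1/2}\|^2\le2\|F-G\|^2 .\tag{8}$$

Apply it to the maps $Fh=\langle X^{\mathrm c},h\rangle$ and $Gh=\langle Y,h\rangle$ into the space of square integrable random variables. Then $F^*F=C$ and $\|F-G\|^2=E\|X^{\mathrm c}-Y\|^2$. The covariance $G^*G$ of $Y$ is a positive block operator, and so is its square root. ∎

### A.2. Two lemmas on joint diagonalization

For a unit vector $u$ put $y(u)=(u^{\mathrm T}A_iu)_i$. Each component of $\{A-y(u)\}u$ is orthogonal to $u$, so

$$\|(A-y)u\|^2=\|\{A-y(u)\}u\|^2+|y-y(u)|^2 .\tag{9}$$

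*Lemma 2.* From any frame $\mathbf v$ in $\mathbb R^P$ one can compute an orthonormal basis $\mathbf g$ with
$$J_A(\mathbf g)\le2h_PJ_A(\mathbf v),\qquad h_P=\sum_{l=2}^P\frac1l\le\log P .$$
The number of operations is polynomial in $P$, $m$ and the size of the frame.

*Proof.* We use induction on $P$. For $P=1$ all costs vanish. Let $P\ge2$ and put
$$u_a=v_a/\|v_a\|,\qquad y_a=y(u_a),\qquad r_a=(A-y_a)v_a,\qquad \rho_a=r_a/\|v_a\| .$$
By equation (9), $J:=J_A(\mathbf v)=\sum_a\|r_a\|^2$.

Fix an index $b$ and let $N_b=I-u_bu_b^{\mathrm T}$. The vectors $N_bv_a$ form a frame of $u_b^\perp$. Let $J_b$ be its cost for the compressed matrices $A^b=N_bAN_b$ on that space. Since $N_b(A-y_a)u_b=\rho_b$ for every $a$,
$$(A^b-y_a)N_bv_a=N_br_a-\langle v_a,u_b\rangle\rho_b .$$
Write $r_{a,i}$ and $\rho_{b,i}$ for the components of the tuples, and let $F_i=\sum_ar_{a,i}v_a^{\mathrm T}$. Square and sum over $a$. As $N_b\rho_b=\rho_b$ and $\sum_a\langle v_a,u_b\rangle^2=1$, we obtain

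$$J_b\le\sum_a\|N_br_a\|^2+\|\rho_b\|^2-2\sum_i\langle\rho_{b,i},F_iu_b\rangle .\tag{10}$$

Now draw $b$ with probability $\|v_b\|^2/P$. Then $E(u_bu_b^{\mathrm T})=I/P$, and therefore
$$E\sum_a\|N_br_a\|^2=\Big(1-\frac1P\Big)J,\qquad E\|\rho_b\|^2=\frac JP,$$
$$E\langle\rho_{b,i},F_iu_b\rangle=\frac1P\sum_br_{b,i}^{\mathrm T}F_iv_b=\frac{\|F_i\|^2}{P}\ge0 .$$
Inequality (10) gives $E(J_b)\le J$.

Choose the index $b$ that minimizes $\|\rho_b\|^2+h_{P-1}J_b$. The minimum is at most the mean, and so at most $h_PJ$. Take $g_1=u_b$ and construct the remaining vectors recursively in $u_b^\perp$. The off-diagonal entries in the first row and column contribute $2\|\rho_b\|^2$. Hence
$$J_A(\mathbf g)\le2\|\rho_b\|^2+2h_{P-1}J_b\le2h_PJ .$$
There are $P$ stages, and each evaluates the criterion once for each frame vector. ∎

*Lemma 3.* Step (b) examines at most $cP^4\log(2P/\eta)$ cubes. For each $y$ in the initial cube there is $z\in\mathcal Y$ with
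$$|y-z|^2\le d(y)^2+\eta\|\tilde A\|^2/P .$$

*Proof.* The function $d(y)=\min_{\|u\|=1}\|(\tilde A-y)u\|$ is 1-Lipschitz. Let $y$ lie in an unsplit cube with centre $z$ and half-diagonal $r$. Either $r^2\le\eta\|\tilde A\|^2/P$, or $d(z)>2r$ and hence $d(y)>r$. This proves the second assertion.

For the first we use the inequality $\operatorname{tr}\exp(F+G)\le\operatorname{tr}\{\exp(F)\exp(G)\}$ for symmetric matrices (Golden, 1965; Thompson, 1965). For $\beta>0$ the spectral theorem gives
$$\int_{\mathbb R}\exp\{-\beta(\tilde A_h-y_hI)^2\}\,\mathrm dy_h=(\pi/\beta)^{1/2}I .$$
Separating the $k$ summands of $H_y$ one at a time, and integrating after each separation, we obtain
$$\int_{\mathbb R^k}\operatorname{tr}\exp(-\beta H_y)\,\mathrm dy\le P(\pi/\beta)^{k/2}.$$
The integrand is at least $\exp(-\beta x^2)$ where $d(y)\le x$. With $\beta=k/(2x^2)$ it follows that

$$\operatorname{vol}\{y:d(y)\le x\}\le P(2\pi\mathrm e\,x^2/k)^{k/2}.\tag{11}$$

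A split cube of half-diagonal $r$ lies in $\{d\le3r\}$ and has volume $(4r^2/k)^{k/2}$. By inequality (11), at most $P(9\pi\mathrm e/2)^{k/2}\le6.2^kP$ cubes are split at each level. They have at most $12.4^kP\le cP^4$ children. The half-diagonal starts at $k^{1/2}\|\tilde A\|$ and halves at each level, so there are at most $c\log(2P/\eta)$ levels. ∎

### A.3. Proof of theorem 2

It suffices to show that one repetition succeeds with probability at least $1/2$.

We use two properties of the cost (4) for a fixed frame. First,
$$J_A(\mathbf v)=\sum_{a,i}\|(I-u_au_a^{\mathrm T})A_iv_a\|^2,$$
so $J_A(\mathbf v)^{1/2}$ is a seminorm in $A$ and is at most $\|A\|$. Second, let $\Lambda$ be a tuple that is diagonal in a basis $(g_j^\circ)$, with vectors of diagonal entries $\nu_j=(g_j^{\circ\mathrm T}\Lambda_ig_j^\circ)_i$. The pairwise formula for a variance gives

$$J_\Lambda(\mathbf v)=\sum_a\frac{1}{2\|v_a\|^2}\sum_{j,l}\langle v_a,g^\circ_j\rangle^2\langle v_a,g^\circ_l\rangle^2|\nu_j-\nu_l|^2 .\tag{12}$$

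Let $\mathbf g^\circ$ attain $J_A^*$. Write $A=\Lambda+\Xi$, where $\Lambda$ is the diagonal part in this basis, so that $\|\Xi\|^2=J_A^*$. Applying $W$ gives $\tilde A=\tilde\Lambda+\tilde\Xi$, and $\tilde\Lambda$ has vectors of diagonal entries $W\nu_j$. Consider the event on which

$$|\nu_j-\nu_l|\le13|W(\nu_j-\nu_l)|\ \text{ for all }j,l,\qquad\|\tilde\Xi\|^2\le4J_A^*,\qquad\|\tilde A\|^2\le8\|A\|^2 .\tag{13}$$

The Chernoff bound gives $\Pr(\chi_k^2\le xk)\le(\mathrm ex)^{k/2}$ for $x<1$. Taking $x=\mathrm e^{-5}>13^{-2}$, the first condition fails with probability at most $(P^2/2)\mathrm e^{-2k}\le1/8$. By Markov's inequality the other two fail with probabilities at most $1/4$ and $1/8$. Thus event (13) has probability at least $1/2$, and we now assume that it occurs.

Let $y_j=(g_j^{\circ\mathrm T}\tilde A_hg^\circ_j)_h$ and $\sigma_j=\|(\tilde A-y_j)g_j^\circ\|$. Then $y_j$ lies in the initial cube, $d(y_j)\le\sigma_j$ and $\sum_j\sigma_j^2=\|\tilde\Xi\|^2$. Choose $z_j\in\mathcal Y$ for $y_j$ by lemma 3. The matrices $M_y=\sum_{j:z_j=y}g_j^\circ g_j^{\circ\mathrm T}$ are feasible for programme (5). By equation (9), their value is
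$$\sum_j(\sigma_j^2+|y_j-z_j|^2)\le2\|\tilde\Xi\|^2+\eta\|\tilde A\|^2 .$$
The frame found in step (c) therefore satisfies $J_{\tilde A}(\mathbf v)\le8J_A^*+16\eta\|A\|^2$.

By the seminorm property and expressions (12) and (13),
$$\begin{aligned}J_A(\mathbf v)^{1/2}&\le13J_{\tilde\Lambda}(\mathbf v)^{1/2}+\|\Xi\|\\&\le13\{J_{\tilde A}(\mathbf v)^{1/2}+\|\tilde\Xi\|\}+\|\Xi\|\\&\le64\{(J_A^*)^{1/2}+\eta^{1/2}\|A\|\}.\end{aligned}$$
Lemma 2 now gives $J_A(\mathbf g)\le2^{14}\log(P)\,(J_A^*+\eta\|A\|^2)$, as required.

It remains to count operations. Lemmas 2 and 3 cover steps (d) and (b). Programme (5) has polynomial size, a bounded feasible set and the strictly feasible point $M_y=I/|\mathcal Y|$. Its objective lies between 0 and $ckP\|\tilde A\|^2$. An interior point method reaches the required accuracy in a number of operations that is polynomial in $P$, $|\mathcal Y|$ and $\log(1/\eta)$ (Nesterov and Nemirovskii, 1994). ∎

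### A.4. Proof of theorem 1

*Lemma 4.* Let $R$ be either target, and let $\mathbf g$ be the basis from step 2. With probability at least $1-\delta/2$,
$$\inf_\Pi\|(I-\Pi)R\|^2\le c\log(2P)\inf_B\|R-B\|^2+\varepsilon\|R\|^2/D .$$
Here $B$ ranges over all block operators, and $\Pi$ over marginal projections built on some ordering of $\mathbf g$.

*Proof.* We work on the event of theorem 2. Fix a block operator $B=\sum_jb_jb_j^{\mathrm T}\otimes B_j$ and put $e=\|R-B\|$.

We first move the $b_j$ into the span of the $\zeta_j$. Let $\Psi$ be the projection onto this span. It minimizes $\|\{(I-\Psi)\otimes I\}R\|^2=\operatorname{tr}\{(I-\Psi)G_R\}$ among projections of rank $P$. Comparison with the projection onto the span of the $b_j$ shows that this minimum is at most $e^2$. Hence

$$\sum_j\|(I-\Psi)b_j\|^2\|B_j\|^2=\|\{(I-\Psi)\otimes I\}B\|^2\le4e^2 .\tag{14}$$

Write the restriction of $\Psi$ to the span of the $b_j$ in polar form $UT$. Here $0\preceq T\preceq I$, and $U$ is an isometry onto the range of $\Psi$, as in the direct rotation of Davis and Kahan (1970). The vectors $b_j'=Ub_j$ form an orthonormal basis of that range, and
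$$\langle b_j,b'_j\rangle=\langle Tb_j,b_j\rangle\ge\|Tb_j\|^2=\|\Psi b_j\|^2 .$$
Thus $\|b_j'-b_j\|^2\le2\|(I-\Psi)b_j\|^2$. For $B'=\sum_jb_j'b_j'^{\mathrm T}\otimes B_j$ we have
$$B'-B=\sum_j(b_j'-b_j)b_j'^{\mathrm T}\otimes B_j+\sum_jb_j(b_j'-b_j)^{\mathrm T}\otimes B_j .$$
Within each sum the terms are orthogonal. Inequality (14) gives $\|B'-B\|\le4\sqrt2\,e$, and so $\|R-B'\|\le7e$.

Next, identify the tuple $A$ of step 2 with the operator $\sum_iA_i\otimes S_i$. This is the orthogonal projection of $R$ onto the span of the operators $M\otimes S$, with $M$ self-adjoint on the range of $\Psi$ and $S$ self-adjoint and Hilbert–Schmidt. That span contains $B'$. Therefore
$$\|A\|\le\|R\|,\qquad\|A-B'\|\le7e,\qquad J_A^*\le49e^2 .$$
Let $\bar A=\sum_jg_jg_j^{\mathrm T}\otimes Y_j$ be the diagonal part of $A$ in the basis $\mathbf g$. Theorem 2 gives

$$\|A-\bar A\|^2=J_A(\mathbf g)\le49c_0\log(2P)e^2+\varepsilon\|R\|^2/(8D).\tag{15}$$

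Finally we restore the ranks, by the argument of Hoffman and Wielandt (1953). The matrix with entries $\langle g_j,b'_l\rangle^2$ is doubly stochastic, and
$$\|\bar A-B'\|^2=\sum_{j,l}\langle g_j,b_l'\rangle^2\|Y_j-B_l\|^2 .$$
A doubly stochastic matrix is a convex combination of permutation matrices. Some permutation $\pi$ therefore satisfies $\sum_l\|Y_{\pi(l)}-B_l\|^2\le\|\bar A-B'\|^2$. The block operator $B''=\sum_lg_{\pi(l)}g_{\pi(l)}^{\mathrm T}\otimes B_l$ then has $\|B''-\bar A\|\le\|\bar A-B'\|$, and
$$\|R-B''\|\le\|R-B'\|+2\|\bar A-B'\|\le21e+2\|A-\bar A\| .$$
Square this, apply inequalities (7) and (15), and take the infimum over $B$. ∎

We now prove the theorem. With probability at least $1-\delta$, the conclusion of lemma 4 holds for both targets. For a given basis, step 3 minimizes $L$ over all orderings and all choices of the $f_{jk}$. Thus $L(\Pi_{\mathrm{rot}})$ is at most the loss of any marginal projection built on one of the three bases.

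The basis $(\psi_j)$ gives bound (2). The target $C^{1/2}$ has $\|R\|^2=V$ and gives
$$L(\Pi_{\mathrm{rot}})\le c\log(2P)Q^\circ+\varepsilon V .$$

For the target $\Pi_{\mathrm{KL}}$, let $\Pi$ be any marginal projection. Put $p_r=\|\Pi\gamma_r\|^2$ and
$$w(\Pi)=\sum_{r\le D}(1-p_r)=\|(I-\Pi)\Pi_{\mathrm{KL}}\|^2=\tfrac12\|\Pi_{\mathrm{KL}}-\Pi\|^2 .$$
We have $L(\Pi)=\sum_r\lambda_r(1-p_r)$ and $\sum_{r>D}p_r\le w(\Pi)$. It follows that

$$\lambda_Dw(\Pi)\le L(\Pi)\le T_D+\lambda_1w(\Pi),\qquad(\lambda_D-\lambda_{D+1})w(\Pi)\le L(\Pi)-T_D .\tag{16}$$

Let $w^*=\inf_\Pi w(\Pi)$. Marginal projections are block operators, so $\inf_B\|\Pi_{\mathrm{KL}}-B\|^2\le2w^*$. Since $\|\Pi_{\mathrm{KL}}\|^2=D$, lemma 4 and the upper bound in expression (16) give
$$L(\Pi_{\mathrm{rot}})\le T_D+c\log(2P)\lambda_1w^*+\varepsilon\lambda_1 .$$
Here $T_D\le Q^*$ and $\lambda_1\le V$. The lower bounds in expression (16) show that $w^*\le Q^*/\lambda_D$ and $w^*\le(Q^*-T_D)/(\lambda_D-\lambda_{D+1})$ whenever the denominators are positive. This proves inequality (6) and its variant.

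The statement on $Q^\circ$ follows from lemma 1. Apart from two applications of theorem 2, the procedure uses only matrix products, eigendecompositions and three assignment problems, so the operation count is polynomial. ∎

### A.5. Proof of theorem 3

Hats denote quantities computed from the sample covariance operator $\hat C$. Under the moment condition,
$$\Delta=|\operatorname{tr}(\hat C-C)|+D^{1/2}\|\hat C-C\|=O_p(n^{-1/2}).$$
For every marginal projection, $|\hat L(\Pi)-L(\Pi)|\le\Delta$. The quantities $|\hat Q^*-Q^*|$, $|\hat V-V|$ and $|\hat\lambda_r-\lambda_r|$ are also at most $\Delta$. If $\lambda_D>0$, it follows that
$$\hat\lambda_1\hat Q^*/\hat\lambda_D=\lambda_1Q^*/\lambda_D+O_p(n^{-1/2}).$$

To bound $\hat Q^\circ$, take a block operator $B$ and put $e=\|C^{1/2}-B\|$. Choose $\Pi$ as in inequality (7), so that $L(\Pi)\le e^2$. Inequality (8), with $F=C^{1/2}$ and $G=C^{1/2}\Pi$ and then with their sample versions, gives
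$$\|C^{1/2}-(\Pi C\Pi)^{1/2}\|^2\le2e^2,\qquad\|\hat C^{1/2}-(\Pi\hat C\Pi)^{1/2}\|^2\le2(e^2+\Delta).$$
For positive operators, $\|F^{1/2}-G^{1/2}\|^2$ is at most the trace norm of $F-G$ (Powers and Størmer, 1970). As $\Pi$ has rank $D$, we obtain
$$\|(\Pi\hat C\Pi)^{1/2}-(\Pi C\Pi)^{1/2}\|^2\le\Delta .$$
The triangle inequality gives $\|\hat C^{1/2}-B\|\le4e+3\Delta^{1/2}$, and hence $\hat Q^\circ\le32Q^\circ+18\Delta$. The result follows by applying theorem 1 to $\hat C$, conditionally on the sample. ∎

### A.6. Proof of theorem 4

Given non-zero integer vectors $b_1,\dots,b_M\in\mathbb Z^P$ with $M>P$, it is NP-complete to decide whether some $P$ of them are linearly dependent (Khachiyan, 1995). Put $\beta=\sum_l|b_l|^2$ and let $e_l$ be the standard basis of $\mathbb R^M$. For $\theta\in(0,1)$, define on $\mathbb R^P\otimes\mathbb R^M$
$$C=\sum_{l=1}^Mb_lb_l^{\mathrm T}\otimes e_le_l^{\mathrm T}+\theta I,\qquad K_1=M-P,\qquad K_2=\dots=K_P=M .$$
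Then $N=PM$, $\lambda_1/\lambda_D\le2\beta/\theta$ and $V\le\beta+N$.

Only the direction $g_1$ contributes to the loss. Its score function has covariance $\operatorname{diag}(\langle b_l,g_1\rangle^2+\theta)$, so
$$Q^*=P\theta+\min_{|g|=1}\ \min_{|\mathcal I|=P}\ \sum_{l\in\mathcal I}\langle b_l,g\rangle^2 .$$

If every $P$ of the vectors are independent, each $P\times P$ matrix formed from them has determinant at least 1 in absolute value. Its squared singular values are at most $\beta$, so the smallest is at least $\beta^{-P}$. Every marginal projection then has loss at least $\beta^{-P}$.

If some $P$ of the vectors are dependent, then $Q^*=P\theta$. With probability at least $2/3$, the supposed algorithm returns a projection with loss at most
$$P\theta+2\beta P\,p(N)\,\theta^\alpha+\varepsilon(\beta+N).$$
We can choose $\theta$ and $\varepsilon$ with polynomially many binary digits so that this is less than $\beta^{-P}/2$. Evaluating the loss of the output to within $\beta^{-P}/8$ then distinguishes the two cases. This would place an NP-complete problem in BPP. ∎
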